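# Minimax-Optimal Preferential Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximizing a function of RKHS norm at most $B$ from $T$ Bradley–Terry comparisons, each between the new point and the previous one. Earlier regret bounds lose at least logarithmic factors, and they involve a curvature constant that can be of order $e^{2B}$. We give an algorithm whose regret bound holds for every kernel and horizon and does not involve this constant. On $[0,1]^d$, once $T$ exceeds a polynomial in $B$, its expected regret is $O(\sqrt{T(\log T/\log\log T)^d})$ for the squared exponential kernel and $O(B^{d/(2\nu+d)}T^{(\nu+d)/(2\nu+d)})$ for every Matérn kernel. We prove lower bounds that match both rates up to constants. The upper bounds also hold under scalar feedback, where they close the remaining $\sqrt{\log T}$ gaps for the squared exponential kernel and for Matérn kernels with $\nu\ge2$.

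## 1 Introduction

Bayesian optimization (BO) uses a kernel model to decide where an expensive function should be evaluated next. When the function describes a person's satisfaction, a numerical value is often unavailable, although the person can say which of two options is better. Optimization from such *duels* is called preferential BO (González et al., 2017).

Xu et al. (2024) bounded the cumulative regret of both points of the duel on a continuous domain. Their algorithm, POP-BO, compares each point with its predecessor. Their main result (Thm. 5.2) is $R_T=O(\sqrt{\beta_T\gamma_TT})$, where $\gamma_T$ is an information gain and $\beta_T$ is at least of order $\sqrt T$. This gives about $T^{3/4}$ for the linear and squared exponential (SE) kernels. Their Matérn bound requires smoothness $\nu$ of order $d^2$.

Later work improved the rate. Let $\kappa$ be the largest inverse slope of the logistic link over all duels, which can be of order $e^{2B}$. Pásztor et al. (2024) obtained $\tilde O(\kappa^2\gamma_T\sqrt T)$. Kayal et al. (2025) obtained $\tilde O(\sqrt{T\gamma_T\log|\mathcal X|})$ for horizons long enough that their first round, whose confidence width involves $\kappa$, leaves only nearly optimal points. It remained to find the exact minimax rate, and to decide whether an exponential cost in $B$ is necessary. We review three neighbouring lines of work before stating our answers.

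**Dueling Bandits and Saturation.** For general function classes, Ben Yahmed et al. (2026) and Zhang et al. (2026) move $\kappa$ into an additive term. For linear utilities their bounds are $\tilde O(d\sqrt T+\kappa d^3)$ and, with contexts, $\tilde O(d\sqrt{BT}+\kappa^2d^2B^2)$.

**Kernel Bandits with Scalar Feedback.** Phased elimination attains $\tilde O(\sqrt{T\gamma_T})$ (Camilleri et al., 2021; Li & Scarlett, 2022). Lower bounds are due to Scarlett et al. (2017), Cai & Scarlett (2021), Iwazaki (2026) and Ma & Scarlett (2026). The last paper, using the information gain rates of Janz et al. (2026), settles the Matérn case for $\nu<2$. It leaves a factor $\sqrt{\log T}$ between the bounds for $\nu\ge2$ and for the SE kernel.

**Estimation and Selection from Comparisons.** We use the unbiased estimator of a utility difference given by Chayti et al. (2026), a form of inverse binomial sampling (DeGroot, 1959). We also use knockout tournaments with growing match lengths (Feige et al., 1994; Falahatgar et al., 2017).

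**Our contributions.**

- **Algorithm design.** We control the estimation error separately on the cells of a partition and select among the cells by a tournament. This avoids a union bound over the domain. The protocol of POP-BO is retained.
- **Theoretical analysis.** For every kernel and horizon, we prove a regret bound in which no term contains $\kappa$ (Thm. 5.1).
- **Exact rates.** For SE and Matérn kernels we determine the minimax regret up to constants, including its dependence on the confidence level (Thms. 5.5 and 5.7). The main tool is a packing bound for polynomial maps that does not depend on the dimension of the target space.

## 2 Problem Statement

We want to find $x^\star\in\arg\max_{x\in\mathcal X}f(x)$ under the assumptions of Xu et al. (2024).

**Assumption 2.1.** The domain $\mathcal X\subset\mathbb R^d$ is a nonempty compact set.

**Assumption 2.2.** The kernel $k$ is continuous and positive semidefinite on $\mathbb R^d\times\mathbb R^d$, and $k(x,x)\le1$ on $\mathcal X$.

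**Assumption 2.3.** The function $f$ lies in the RKHS $\mathcal H_k$, and $\|f\|_k\le B$ for a known $B\ge1$.

**Assumption 2.4.** Given the past, $x$ wins a duel against $x'$ with probability $\sigma(f(x)-f(x'))$, where $\sigma(s)=1/(1+e^{-s})$.

The horizon $T$ is known. At step $t$ our algorithm chooses $x_t$, which duels $x_t'=x_{t-1}$. By playing $y,x,y,x,\dots$ and ignoring the first outcome, it obtains $n$ independent duels between $x$ and $y$ in $n+1$ steps. All these steps are spent at $x$ or $y$. Every duel below is carried out in this way. Proofs are deferred to the appendices.

## 3 High Confidence Estimates

**Notations.** Let $\phi(x)=k(x,\cdot)$ and $v(x,y)=\phi(x)-\phi(y)$, so that $\langle f,v(x,y)\rangle=f(x)-f(y)$. Fix a smallest finite set $\mathcal Z\subset\mathcal X$ such that every $x\in\mathcal X$ has some $z\in\mathcal Z$ with $\|v(x,z)\|\le1/(BT)$. Then $\max_{\mathcal Z}f\ge f(x^\star)-1/T$. We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

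A *design* is a finite list of pairs of points, with repetitions allowed. If $v_1,v_2,\dots$ are the vectors of its pairs, put
$$\Sigma=\sum_iv_i\otimes v_i,\qquad V=B^{-2}I+\Sigma,\qquad \|h\|_{V^{-1}}=\|V^{-1/2}h\|.$$
The information gain and the effective dimension are
$$\gamma_n=\sup\tfrac12\log\det(I+B^2\Sigma),\qquad d_n^{\rm eff}=\sup\operatorname{tr}(\Sigma V^{-1}),$$
with suprema over designs of at most $n$ entries. We have $d^{\rm eff}_n\le2\gamma_n$. The Gram matrix of the $v_i$ is at most twice that of the additive kernel of Xu et al. Hence, in their notation, $\gamma_T\le\max\{1,2\lambda B^2\}\gamma_T^{ff'}$.

### 3.1 Bound Duel-wise Error

To *probe* $(x,y)$, repeat the duel until each point has won at least once. Let $N$ be the length of the initial run of equal outcomes. Return $Y=\pm\sum_{n=1}^N1/n$, with the plus sign if $x$ won the first duel.

**Lemma 3.1 (Probes; cf. Chayti et al., 2026).** *We have $\mathbb EY=f(x)-f(y)$. If $|f(x)-f(y)|\le6$, then $\|Y-\mathbb EY\|_{\psi_2}\le C$, and the number of steps used by $n$ probes has $L^p$ norm at most $C(n+p)$ for every $p\ge1$.*

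Call a design *tame* if all its pairs satisfy $|f(x)-f(y)|\le6$. The *estimate with $u$ repetitions* makes $u$ fresh probes of each entry $i$, averages them to $\bar Y_i$, and returns
$$\hat f=V^{-1}\sum_i\bar Y_iv_i.$$

**Lemma 3.2 (Duel-wise Error Bound).** *For a fixed tame design there is a centered random linear functional $Z$ such that, for all $h\in\mathcal H_k$,*
$$|\langle\hat f-f,h\rangle-Z(h)|\le\|h\|_{V^{-1}},\qquad \|Z(h)\|_{\psi_2}\le C\|h\|_{V^{-1}}/\sqrt u .$$

### 3.2 Bound Cell-wise Error

Let $P(\epsilon,\eta)$ be the largest number of points $z_i\in\mathcal Z$ for which some linear operator $A$ on $\mathcal H_k$ satisfies
$$\|A\|\le B/\epsilon\qquad\text{and}\qquad\eta\le\|Av(z_i,z_j)\|\le2\quad\text{for all }i\ne j.$$

**Definition 3.3.** A pair of integers $D\ge1$, $\Lambda\ge4$ is *admissible* if, with $\epsilon=\sqrt{D\Lambda/T}$,
$$\text{(i) } D\ge10\,d^{\rm eff}_{4T/\Lambda},\qquad\text{(ii) } P(\epsilon,\eta)\le De^{\Lambda/\eta}\ \text{ for all }\eta\in(0,1].$$

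Thus $\Lambda$ pays only for the amount by which the packing numbers exceed the dimension $D$. From now on, fix an admissible pair and put
$$q=64\Lambda,\qquad \iota=\Lambda+\lceil\log(BT|\mathcal Z|)\rceil .$$

**Theorem 3.4 (Cell-wise Error Bound).** *Let $a\in S\subset\mathcal Z$ and $s\ge\epsilon$. Fix a design with $\|v(x,a)\|_{V^{-1}}\le s$ for all $x\in S$. From $S$, $s$ and the design, one can construct a partition of $S$ into at most $D$ cells such that every cell $\mathcal C$ has the following properties.*

1. *A subset of $\mathcal C$ whose distinct points satisfy $\|v(x,y)\|_{V^{-1}}\ge s/4$ has at most $e^q$ elements.*
2. *If the design is tame and $u\ge\Lambda$, then $\big\|\max_{x\in\mathcal C}|\langle\hat f-f,v(x,a)\rangle|\big\|_{L^q}\le Cs$.*

## 4 Algorithm

Let $C_0$ be a sufficiently large absolute integer constant.

### 4.1 Localization

The first stage finds a set on which $f$ varies by at most $6$. It avoids $\kappa$ because it asks only for the sign of a large difference.

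A *test* of $x$ against $y$ uses $C_0\iota$ duels. It returns *higher* if the winning frequency of $x$ is at least $\sigma(3/2)$, *lower* if it is at most $\sigma(-3/2)$, and *close* otherwise.

**Algorithm 1 (Localization).**

1. Start with an empty design and an empty ordered list of *anchors*.
2. While some $z\in\mathcal Z$ has $\|v(z,b)\|_{V^{-1}}>1/6$ for every anchor $b$, search for $z$ in the list by binary search with tests. If a test against an anchor $b$ returns *close*, stop the search and add $36$ copies of $(z,b)$ to the design. If no test does, insert $z$ as an anchor at the position found.
3. Assign each $z\in\mathcal Z$ to an anchor $b$ with $\|v(z,b)\|_{V^{-1}}\le1/6$, assigning each anchor to itself. This divides $\mathcal Z$ into classes. Compute $\hat f$ with $C_0\iota$ repetitions. In each class, choose a maximizer of $\hat f$ as the *leader*.
4. Make one leader the *champion*. Test the others in turn against the current champion, replacing it whenever the result is *higher*. Then test every other leader against the final champion, and discard its class if the result is *lower*.
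5. Return the set $S_0$ of points in the remaining classes whose $\hat f$-value is within $2/3$ of their leader's.

**Lemma 4.1.** *Suppose $104\gamma_T<T$. With probability at least $1-e^{-2\iota}$, Algorithm 1 takes at most $C(B+\gamma_T)\iota^2$ steps, $S_0$ contains a maximizer of $f$ over $\mathcal Z$, and $\max_{S_0}f-\min_{S_0}f\le6$.*

### 4.2 Elimination with Tournaments

Let $\epsilon_\ell=2^{-\ell}$. Let $L$ be the largest $\ell\ge0$ with $\epsilon_\ell\ge\epsilon$, with $L=-1$ if there is none. Let $K$ be the least power of two with $K\ge D$. Put
$$w_\ell=4\epsilon_\ell^{-2},\qquad u_\ell=C_0\Lambda(L-\ell+1).$$
Lowering the confidence level in later phases follows Auer & Ortner (2010).

**Algorithm 2.** Run Algorithm 1, choose any $a_0\in S_0$, and start a new empty design. For $\ell=0,\dots,L$, do the following.

1. While some $x\in S_\ell$ has $\|v(x,a_\ell)\|_{V^{-1}}>\epsilon_\ell$, add $w_\ell$ copies of $(x,a_\ell)$ to the design. Let $Q_\ell$ be the set of points chosen, and let $V_\ell$ be the resulting operator.
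2. Partition $S_\ell$ by Thm. 3.4 with $a=a_\ell$ and $s=\epsilon_\ell$. Add empty cells to obtain $\mathcal C_{\ell,1},\dots,\mathcal C_{\ell,K}$.
3. Compute $\hat f_\ell$ with $u_\ell$ fresh repetitions of the whole design, including the entries from earlier phases.
4. Set $S_{\ell+1}=\{x\in S_\ell:\hat f_\ell(x)\ge\hat f_\ell(a_\ell)-2\epsilon_\ell\}$.
5. Let $y_j$ maximize $\hat f_\ell$ on $\mathcal C_{\ell,j}\cup\{a_\ell\}$. Run a knockout tournament on $y_1,\dots,y_K$ with a fixed balanced bracket. A match in round $r\ge1$ is decided by the majority of $n_r=\lceil(3/2)^r\Lambda\epsilon_\ell^{-2}\rceil$ duels. The winner of the tournament is $a_{\ell+1}$.

After the last phase, play $a_{L+1}$ repeatedly. The algorithm stops at step $T$, wherever it is. All ties are broken by a fixed rule.

Every $y_j$ belongs to $S_{\ell+1}$, so $a_{\ell+1}$ does too. Some cells will be badly estimated, and poor points in them will survive. However, the design is cumulative, so the next points chosen are separated in the *previous* metric. By Thm. 3.4(1), only a limited number of them can come from one bad cell.

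## 5 Theoretical Analysis

The cumulative regret is $R_T=\sum_{t=1}^T(f(x^\star)-f(x_t))$. Because $x'_t=x_{t-1}$, the total regret of both points is at most $2R_T+2B$.

### 5.1 Regret Bound and Convergence Rate

**Theorem 5.1 (Cumulative Regret Bound).** *For every $T\ge1$ and every admissible $(D,\Lambda)$, Algorithm 2 satisfies $\mathbb ER_T\le\bar R$ and $\mathbb P(R_T>\bar R)\le e^{-\Lambda}$, where*
$$\bar R=C\sqrt{D\Lambda T}+CB(B+\gamma_T)\,\iota^3$$
*and $C$ is an absolute constant.*

**Remark 5.2 (Arbitrary Kernels).** Since $P(\epsilon,\eta)\le|\mathcal Z|$, the pair
$$D=1+\lceil10d_T^{\rm eff}\rceil,\qquad\Lambda=4+\lceil\log(1+|\mathcal Z|/D)+\log(1/\delta)\rceil$$
is admissible for every $\delta\in(0,1)$. Compared with Kayal et al. (2025), the leading term has $d_T^{\rm eff}$ in place of $\gamma_T$ and $\log(1+|\mathcal Z|/D)$ in place of $\log|\mathcal X|$. It has no further logarithmic factor, and there is no condition on $T$.

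Averaging over the steps gives a guarantee for a reported solution.

**Corollary 5.3 (Convergence Guarantee).** *If $t^\star$ is drawn independently and uniformly from $\{1,\dots,T\}$, then $\mathbb E[f(x^\star)-f(x_{t^\star})]\le\bar R/T$.*

### 5.2 Kernel-Specific Bounds and Rates

The next lemma allows $\Lambda$ to be independent of $T$ for SE and Matérn kernels.

**Lemma 5.4 (Polynomial Packing).** *Let $p$ be a polynomial map of degree at most $m$, where $m\ge1$, from $\mathbb R^d$ to a real Hilbert space. Let $0<\eta\le1$. If $x_1,\dots,x_N$ satisfy $\eta\le\|p(x_i)-p(x_j)\|\le1$ for all $i\ne j$, then $N\le(72m/\eta^2)^d$.*

The statement is suggested by Lelong's (1957) lower bound on the volume of a complex variety in a ball. Our proof is a dimension count with derivatives, of the kind familiar from the polynomial method.

Define
$$
\mathsf r(T,\delta)=\begin{cases}
\sqrt{T\log(1/\delta)}&\text{for the linear kernel},\\[3pt]
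\sqrt{T\,(\log T/\log\log T)^{d}\,\log(1/\delta)}&\text{for the SE kernel }e^{-\|x-y\|^2/l^2},\\[3pt]
B^{\frac d{2\nu+d}}\,T^{\frac{\nu+d}{2\nu+d}}\,(\log(1/\delta))^{\frac\nu{2\nu+d}}&\text{for the Matérn kernel, }\nu>0.
\end{cases}
$$
The positive constants $c_k,C_k$ below depend only on $k$ and $\mathcal X$.

**Theorem 5.5 (Kernel-Specific Regret Bounds).** *Let $0<\delta\le1/8$ and $T\ge(2B\log(1/\delta))^{C_k}$. For each of these kernels there is an explicit admissible pair for which*
$$\mathbb P\big(R_T>C_k\,\mathsf r(T,\delta)\big)\le\delta .$$
*The pair for $\delta=1/8$ also gives $\mathbb ER_T\le C_k\,\mathsf r(T,1/8)$.*

**Remark 5.6 (Scalar Feedback).** Suppose that we observe $f(x_t)$ plus independent centered $1$-sub-Gaussian noise. Replace each probe, and each duel of a test or match, by the difference of two evaluations. Let tests compare the mean difference with $\pm3/2$, and let matches use its sign. The proofs use the feedback only through the conclusions of Lemma 3.1 and through Hoeffding bounds for tests and matches. These all remain valid, so Thms. 5.1 and 5.5 hold unchanged. The resulting SE and Matérn bounds match the Gaussian-noise lower bounds in Ma & Scarlett (2026, Table 1) up to constants.

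### 5.3 Lower Bounds

**Theorem 5.7 (Minimax Optimality).** *Let $\mathcal X=[0,1]^d$, let $k$ be an SE or Matérn kernel, let $0<\delta\le1/8$, and let $T\ge(2B\log(1/\delta))^{C_k}$. For every algorithm, even one that chooses both points of each duel freely, some $f$ with $\|f\|_k\le B$ satisfies*
$$\mathbb P\big(R_T\ge c_k\,\mathsf r(T,\delta)\big)\ge\delta .$$
*Likewise, if the algorithm reports a point $\hat x$, some such $f$ satisfies $\mathbb P\big(f(x^\star)-f(\hat x)\ge c_k\,\mathsf r(T,\delta)/T\big)\ge\delta$.*

Taking $\delta=1/8$ shows that the minimax expected regret has order exactly $\mathsf r(T,1/8)$. It also shows that Corollary 5.3 gives the optimal rate for these kernels.

## 6 Conclusion and Future Work

For SE and Matérn kernels, duels with the previous point achieve the same minimax order of regret as noisy function values, once the horizon exceeds a polynomial in $B$. The results are statistical. The algorithm enumerates a grid, its constants are large, and we have not tested it empirically. We do not claim that the second term of Thm. 5.1 is optimal. Finding its best form, and a grid-free algorithm with the same rates, are open problems.

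## A Preliminaries

We use the standard moment and tail bounds for sums of independent sub-Gaussian and sub-exponential variables (Vershynin, 2018, Ch. 2). We also use Dudley's inequality (ibid., Thm. 8.1.6) in its moment form. Let $(X_x)$ be a centered process on a finite pseudometric space with distance $\rho$ and covering numbers $\mathcal N(\eta)$. If $\|X_x-X_y\|_{\psi_2}\le\tau\rho(x,y)$, then for $p\ge1$,
$$\Big\|\max_{x,y}|X_x-X_y|\Big\|_{L^p}\le C\tau\Big(\int_0^\infty\sqrt{\log\mathcal N(\eta)}\,d\eta+\sqrt p\,\operatorname{diam}\Big).\tag{1}$$

Adding $w$ copies of a pair with vector $v$ to a design has two effects, by the rank-one update formulas:
$$\det(B^2V_{\rm new})=(1+w\|v\|^2_{V^{-1}})\det(B^2V),\qquad\|v\|^2_{V_{\rm new}^{-1}}\le1/w.\tag{2}$$

**Lemma A.1.** *Suppose $104\gamma_T<T$ and $1\le w\le36$. Starting from the empty design, repeatedly add $w$ copies of a pair with $w\|v\|_{V^{-1}}^2\ge1$. This can be done at most $104\gamma_T$ times.*

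*Proof.* After $n\le T$ additions, (2) and the inequality $1+ws\le(1+s)^w$ give
$$2^n\le\det\Big(I+wB^2\sum_{i\le n}v_i\otimes v_i\Big)\le e^{72\gamma_T}.$$
Thus $n\le104\gamma_T<T$. In particular, the process never reaches $T$ additions. ∎

## B Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Let $\pi=\sigma(f(x)-f(y))$. The event $N\ge n$ occurs with the plus sign with probability $\pi^n$, and with the minus sign with probability $(1-\pi)^n$. Hence
$$\mathbb EY=\sum_{n\ge1}\frac{\pi^n-(1-\pi)^n}{n}=\log\frac{\pi}{1-\pi}=f(x)-f(y).$$
If $|f(x)-f(y)|\le6$, then $\mathbb P(N\ge n)\le\sigma(6)^{n-1}$. So $N$ is sub-exponential, and $Y$ is sub-Gaussian because $|Y|\le2\sqrt N$. A probe takes $N+2$ steps, so Bernstein's inequality gives the last claim. ∎

*Proof of Lemma 3.2.* Put $Z(h)=\sum_i\langle V^{-1}h,v_i\rangle(\bar Y_i-\mathbb E\bar Y_i)$. Since $\mathbb E\hat f=V^{-1}\Sigma f=f-B^{-2}V^{-1}f$,
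$$|\langle\hat f-f,h\rangle-Z(h)|\le B^{-2}\|V^{-1/2}f\|\,\|h\|_{V^{-1}}\le\|h\|_{V^{-1}}.$$
The variables $\bar Y_i-\mathbb E\bar Y_i$ are independent, with $\psi_2$ norms at most $C/\sqrt u$. Moreover, $\sum_i\langle V^{-1}h,v_i\rangle^2\le\|h\|^2_{V^{-1}}$ because $\Sigma\preceq V$. This proves the second bound. ∎

## C Proof of Thm. 3.4

A set is *$\eta$-separated* if its distinct points are at distance at least $\eta$. We first distribute the metric entropy of a set evenly among $D$ cells.

**Lemma C.1.** *Let $S$ be a finite pseudometric space whose $\eta$-separated subsets have at most $De^{\Lambda/\eta}$ points, for all $\eta\in(0,1]$. Then $S$ has a partition into at most $D$ cells whose $\eta$-separated subsets have at most $e^{16\Lambda/\eta}$ points, for all $\eta\in(0,1]$.*

*Proof.* Choose $J\ge1$ with $2^{-J}$ smaller than every positive distance in $S$. For $1\le j\le J$, let $N_j$ be a maximal $2^{-j}$-separated set. Attach each point of $S$ to a nearest point of $N_J$, and each point of $N_{j+1}$ to a nearest point of $N_j$. This gives a forest whose leaves are the points of $S$.

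Call a nonempty set consisting of all leaves below one node of level $j$ a *$j$-block*. There are at most $De^{\Lambda2^j}$ of them. Each has diameter less than $2\sum_{i\ge j}2^{-i}=2^{2-j}$, and the $J$-blocks have diameter zero.

List the leaves in depth-first order, so that every block is an interval. Put $b_j=\lceil2^je^{\Lambda2^j}\rceil\le e^{2\Lambda2^j}$. For each $j\le J$, cut the list after every $b_j$-th $j$-block. The number of cuts is at most $\sum_{j=1}^JD2^{-j}<D$. So we obtain at most $D$ cells, each meeting at most $b_j$ of the $j$-blocks.

Given $\eta$, choose $j$ with $2^{2-j}\le\eta<2^{3-j}$. An $\eta$-separated set has at most one point in each $\min(j,J)$-block. Within a cell it therefore has at most $b_j\le e^{16\Lambda/\eta}$ points. ∎

***Main proof.*** Give $S$ the pseudometric $\|Av(x,y)\|$, where $A=V^{-1/2}/s$. Its diameter is at most $2$, and $\|A\|\le B/\epsilon$. By condition (ii), Lemma C.1 applies. Property 1 is its conclusion for $\eta=1/4$.

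On each cell, the entropy integral in (1) is at most $12\sqrt\Lambda$. Apply (1) to $X_x=Z(v(x,a))$ with $\tau=Cs/\sqrt u$, and bound $X_x$ at one point of the cell by Lemma 3.2. This gives
$$\Big\|\max_{x\in\mathcal C}|X_x|\Big\|_{L^q}\le Cs\sqrt{\Lambda/u}\le Cs.$$
The bias in Lemma 3.2 adds at most $s$. ∎

## D Proof of Lemma 4.1

Call a test of $x$ against $y$ *correct* if *higher* implies $f(x)-f(y)\ge1$, *lower* implies $f(x)-f(y)\le-1$, and *close* implies $|f(x)-f(y)|\le2$. For large $C_0$, Hoeffding's inequality shows that a test is incorrect with conditional probability at most $e^{-5\iota}$.

By (2), step 2 selects each point at most once. Hence there are at most $3|\mathcal Z|^2$ tests. If the tests in step 2 are correct, the design is tame. Conditionally on it, each of the following statements fails with probability at most $e^{-5\iota}$.

- For a given $z$ with anchor $b$, we have $|\langle\hat f-f,v(z,b)\rangle|\le1/3$. This follows from Lemma 3.2 for large $C_0$.
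- For a given selected pair, its $36C_0\iota$ probes take at most $C\iota$ steps. This follows from Lemma 3.1 and Markov's inequality with $p=5\iota$.

Since $|\mathcal Z|\le e^\iota$, the total failure probability is at most $5e^{-3\iota}\le e^{-2\iota}$. Assume from now on that nothing fails.

*Length.* An inserted anchor has been tested against its new neighbours. So the values of consecutive anchors increase by at least $1$. Since $|f|\le B$, there are at most $2B+1$ anchors, and each binary search uses at most $2\iota$ tests. By Lemma A.1, at most $104\gamma_T$ pairs are selected. Step 4 uses at most $2(2B+1)$ tests. In total there are at most $C(B+\gamma_T)\iota^2$ steps.

*The set $S_0$.* Within a class, differences of $\hat f$ and of $f$ agree up to $2/3$. Let $z^\star$ maximize $f$ on $\mathcal Z$, and let $y$ be its leader. Then
$$f(y)\ge f(z^\star)-2/3,\qquad\hat f(z^\star)\ge\hat f(y)-2/3.$$
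The first inequality shows that $y$ never tests *lower*. The second then gives $z^\star\in S_0$.

The champion's value never decreases, so its final value is at least $f(y)-2$. Every remaining leader therefore has value at least $f(y)-4$. Every point of $S_0$ is at most $4/3$ below its leader, so its value is at least $f(z^\star)-2/3-4-4/3=f(z^\star)-6$. ∎

## E Proof of Thm. 5.1

If $104\gamma_T\ge T$, the bound $R_T\le2BT$ suffices. Assume otherwise, and condition on a successful outcome of Algorithm 1. All later designs are then tame. For the analysis, let all phases run to completion, even beyond step $T$. Norms $\|\cdot\|_{L^q}$ refer to this conditional law. Define
$$M_\ell=\max_{S_\ell}f,\qquad g_\ell=M_\ell-f(a_\ell),\qquad W_{\ell,j}=\max_{x\in\mathcal C_{\ell,j}}|\langle\hat f_\ell-f,v(x,a_\ell)\rangle|,$$
with $W_{\ell,j}=0$ for an empty cell. The design and partition of phase $\ell$ are determined before any of its probes. So Thm. 3.4 gives
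$$\|W_{\ell,j}\|_{L^q}\le C\epsilon_\ell,\tag{3}$$
and this also holds conditionally on the history before phase $\ell$.

**Lemma E.1 (Design Points).** *We have $|Q_0|\le104\gamma_T$. For $\ell\ge1$ we have $|Q_\ell|<D$, and each cell of phase $\ell-1$ contains at most $e^q$ points of $Q_\ell$.*

*Proof.* The first claim is Lemma A.1. Let $\ell\ge1$, and suppose that at least $D$ points are chosen. Let $v_1,\dots,v_D$ be the vectors of the first $D$, and put
$$G=w_\ell\sum_{i\le D}v_i\otimes v_i,\qquad H=V_{\ell-1}^{-1/2}GV_{\ell-1}^{-1/2}.$$
By (2), $\det(I+H)>5^D$. Both points of each pair lie in $S_{\ell-1}$, so $\|v_i\|_{V_{\ell-1}^{-1}}\le2\epsilon_{\ell-1}$. Hence $\operatorname{tr}H\le64D$.

For $s\ge0$ we have $\log(1+s)\le6s/(1+s)+s/64$. Indeed, for $s\le5$ the first term on the right is at least $s$. For $s\ge5$ it is at least $5$, while $\log(1+s)\le\log64+s/64$. Summing over the eigenvalues of $H$ gives
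$$(\log5-1)D<6\operatorname{tr}\big(G(V_{\ell-1}+G)^{-1}\big)\le6\operatorname{tr}\big(G(B^{-2}I+G)^{-1}\big)\le6\,d^{\rm eff}_{4T/\Lambda}.$$
The last step uses $Dw_\ell\le4D/\epsilon^2=4T/\Lambda$. Since $\log5-1>0.6$, this contradicts condition (i).

Finally, suppose $x$ is chosen before $y$ in phase $\ell$, and let $V$ be the operator when $y$ is chosen. By (2), $\|v(x,a_\ell)\|_{V^{-1}}\le\epsilon_\ell/2$, whereas $\|v(y,a_\ell)\|_{V^{-1}}>\epsilon_\ell$. Since $V\succeq V_{\ell-1}$,
$$\|v(x,y)\|_{V_{\ell-1}^{-1}}\ge\|v(x,y)\|_{V^{-1}}>\epsilon_{\ell-1}/4.$$
Now apply Thm. 3.4(1). ∎

**Lemma E.2 (Reference Points).** *For $0\le\ell\le L+1$, we have $\|g_\ell\|_{L^q}\le C\epsilon_\ell$.*

*Proof.* We have $g_0\le6$. In phase $\ell$, let $j^\star$ index a cell containing a maximizer of $f$ on $S_\ell$. This index is determined by the earlier history, so (3) applies to it. By the choice of $y_{j^\star}$,
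$$f(y_{j^\star})\ge M_\ell-2W_{\ell,j^\star}.$$

Condition on the history before round $r$ of the tournament. Take a remaining player with the largest $f$-value, and let $\Delta\in[0,6]$ be its advantage over its opponent. Since $\sigma(\Delta)-1/2\ge c\Delta$, it loses with probability at most $e^{-cn_r\Delta^2}$. The best remaining value falls only if it loses, and then by at most $\Delta$. This fall has $L^q$ norm at most
$$\Delta e^{-cn_r\Delta^2/q}\le C\sqrt{q/n_r}\le C(2/3)^{r/2}\epsilon_\ell .$$
Summing over $r$ gives $\|M_\ell-f(a_{\ell+1})\|_{L^q}\le C\epsilon_\ell$. Finally, $0\le g_{\ell+1}\le M_\ell-f(a_{\ell+1})$. ∎

**Lemma E.3 (Loss from Elimination).** *We have $\|M_0-M_{L+1}\|_{L^q}\le C\epsilon$.*

*Proof.* Condition on the history before phase $\ell$. Let $z$ maximize $f$ on $S_\ell$, and put $Z_\ell=Z(v(z,a_\ell))$. If $z$ survives, then $M_{\ell+1}=M_\ell$. Otherwise Lemma 3.2 gives
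$$-2\epsilon_\ell>\hat f_\ell(z)-\hat f_\ell(a_\ell)\ge g_\ell-\epsilon_\ell-|Z_\ell|.$$
Since $a_\ell$ survives, $M_\ell-M_{\ell+1}\le g_\ell$. In both cases,
$$0\le M_\ell-M_{\ell+1}\le|Z_\ell|\,\mathbf 1\{|Z_\ell|>\epsilon_\ell\}.$$
By Cauchy–Schwarz and Lemma 3.2, for large $C_0$ the right side has $L^q$ norm at most
$$\|Z_\ell\|_{L^{2q}}\,(2e^{-cu_\ell})^{1/(2q)}\le C\epsilon_\ell4^{-(L-\ell)}=C\epsilon_L2^{-(L-\ell)}.$$
Sum over $\ell$ and use $\epsilon_L<2\epsilon$. ∎

***Main proof.*** Define the *cost* of a step at $x$ as $(M_{L+1}-f(x))_+$. The regret of a step is at most its cost plus $1/T+M_0-M_{L+1}$. Therefore
$$R_T\le CB(B+\gamma_T)\iota^2+1+T(M_0-M_{L+1})+Tg_{L+1}+\text{(cost of all phases)}.\tag{4}$$
By Lemmas E.2 and E.3, the third and fourth terms have $L^q$ norm at most $CT\epsilon$. It remains to bound the last term.

Put $U_{\ell,j}=g_\ell+2\epsilon_\ell+W_{\ell,j}$, so that $\|U_{\ell,j}\|_{L^q}\le C\epsilon_\ell$. Since $M_{L+1}\le M_\ell$, a step at $a_\ell$ costs at most $g_\ell$. By the elimination rule, a step at a point of $S_{\ell+1}\cap\mathcal C_{\ell,j}$ costs at most $U_{\ell,j}$.

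*Tournaments.* A step at $y_j$ costs at most $U_{\ell,j}$. Round $r$ has $K2^{-r}$ matches. The players of each match come from a fixed set of $2^r$ indices, and the maximum of $U_{\ell,j}$ over that set has $L^q$ norm at most $C2^{r/q}\epsilon_\ell$. So the cost of the tournament in phase $\ell$ has norm at most
$$C\sum_{r\ge1}K2^{-r}(n_r+1)2^{r/q}\epsilon_\ell\le\frac{CD\Lambda}{\epsilon_\ell}\sum_{r\ge1}\big(\tfrac34\,2^{1/q}\big)^r\le\frac{CD\Lambda}{\epsilon_\ell}.$$

*Probes.* Fix $1\le i\le\ell$. For $x\in Q_i$, let $j(x)$ index its cell in phase $i-1$. Hölder's inequality and Lemma E.1 give
$$\sum_{x\in Q_i}U_{i-1,j(x)}\le D^{1-1/q}\Big(e^q\sum_{j=1}^KU_{i-1,j}^q\Big)^{1/q}.$$
Since $K<2D$, it follows that
$$\Big\|\sum_{x\in Q_i}(U_{i-1,j(x)}+g_i)\Big\|_{L^q}\le CD\epsilon_i.\tag{5}$$
Each step of a probe of $(x,a_i)$ costs at most the corresponding summand in (5). The set $Q_i$ and these summands are determined before phase $\ell$.

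In phase $\ell$, each such pair is probed $w_iu_\ell\ge\Lambda$ times. By Lemma 3.1, the number of steps this takes has conditional $L^q$ norm at most $Cw_iu_\ell$. Apply Minkowski's inequality conditionally, and then (5). The cost of these probes has norm at most
$$Cw_iu_\ell D\epsilon_i\le CDu_\ell/\epsilon_i.$$
For $i=0$, each step costs at most $6$, so the corresponding bound is $C\gamma_Tu_\ell$.

*Summation.* Summing over $i\le\ell$, the cost of phase $\ell$ has norm at most $Cu_\ell(D/\epsilon_\ell+\gamma_T)$. Since $L+1\le\iota$, the cost of all phases has norm at most
$$\frac{CD\Lambda}{\epsilon}\sum_{j\ge0}(j+1)2^{-j}+C\gamma_T\Lambda(L+1)^2\le\frac{CD\Lambda}{\epsilon}+C\gamma_T\iota^3.$$
Now $T\epsilon=D\Lambda/\epsilon=\sqrt{D\Lambda T}$. So (4) gives $\|R_T\|_{L^q}\le\bar R/e$ for a suitable constant in $\bar R$.

By Markov's inequality and Lemma 4.1, $\mathbb P(R_T>\bar R)\le e^{-q}+e^{-2\iota}\le e^{-\Lambda}$. Failure of Algorithm 1 contributes at most $2BTe^{-2\iota}\le1$ to the expectation, so $\mathbb ER_T\le\bar R$ as well. ∎

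## F Proof of Lemma 5.4

The values of $p$ lie in the span of its coefficients, so we may assume that the target space has finite dimension. Translate so that $p(x_1)=0$. Choose $\tau>0$ with $\|\tau x_i\|\le1$ for all $i$, and put
$$\Psi(x)=(1,\,p(x),\,\tau x),\qquad\mathbf u_i=\Psi(x_i)/\|\Psi(x_i)\|.$$
We attach to each $x_i$ a large subspace of a tensor power, and show that these subspaces are independent.

*Angles.* We have $\|\Psi(x_i)\|^2\le3$. For $i\ne j$, apply Lagrange's identity and keep only the $2\times2$ minors that involve the first coordinate. This gives $1-\langle\mathbf u_i,\mathbf u_j\rangle^2\ge\eta^2/9$, so $|\langle\mathbf u_i,\mathbf u_j\rangle|\le1-\eta^2/18$.

Let $A_i=\frac12(I+\mathbf u_i\mathbf u_i^\top)$ and $\theta=1-\eta^2/72$. Then $\|A_i+A_j\|=\frac12(3+|\langle\mathbf u_i,\mathbf u_j\rangle|)\le2\theta$. Hence $A_j\preceq2\theta I-A_i\preceq\theta^2A_i^{-1}$, which means
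$$\|A_i^{1/2}A_j^{1/2}\|\le\theta.\tag{6}$$

*Subspaces.* For a large integer $n$, let $r=\lfloor\eta^2n/72\rfloor$ and
$$E_i=\operatorname{span}\{\partial^\alpha(\Psi^{\otimes n})(x_i):|\alpha|\le r\}.$$
The coordinates of $\Psi^{\otimes n}$ include nonzero multiples of all monomials of degree at most $n$. A linear relation among these derivatives would therefore hold for every polynomial of degree at most $n$. Applying it to each $(x-x_i)^\alpha$ shows that the relation is trivial. Thus $\dim E_i=\binom{r+d}d$.

All the $E_i$ lie in the span of the coefficients of $\Psi^{\otimes n}$. This span has dimension at most $\binom{mn+d}d$.

*Near orthogonality.* By the Leibniz rule, elements of $E_i$ are sums of elementary tensors with at least $n-r$ factors equal to $\mathbf u_i$. Hence $E_i$ lies in the sum of the eigenspaces of $(A_i^{1/2})^{\otimes n}$ with eigenvalues at least $2^{-r/2}$. So every $y\in E_i$ equals $(A_i^{1/2})^{\otimes n}\tilde y$ for some $\tilde y$ with $\|\tilde y\|\le2^{r/2}\|y\|$. For $y\in E_i$ and $y'\in E_j$ with $i\ne j$, (6) gives
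$$|\langle y,y'\rangle|\le2^r\theta^n\|y\|\|y'\|\le(2/e)^{\eta^2n/72}\|y\|\|y'\|.$$
For large $n$ the factor is below $1/N$. Then $\|\sum_iy_i\|^2\ge N^{-1}\sum_i\|y_i\|^2$ whenever $y_i\in E_i$, so the sum of the $E_i$ is direct. Consequently
$$N\binom{r+d}d\le\binom{mn+d}d.$$
Letting $n\to\infty$ gives $N\le(72m/\eta^2)^d$. ∎

## G Proof of Thm. 5.5

In this appendix and the next, constants may depend on $k$ and $\mathcal X$. We approximate $\phi$ by piecewise polynomials, as Liu et al. (2021) do for Hölder rewards.

**Lemma G.1.** *Let $b>0$, and let $F:(0,\infty)\to[1,\infty)$ satisfy $F(s/\eta)\le\eta^{-b}F(s)$ for $0<\eta\le1$. Suppose that for every $s>0$ there are integers $M,m\ge1$ with $Mm^d\le F(s)$, and a partition of $\mathcal X$ into $M$ pieces, on each of which $\phi$ is within $1/s$ of an $\mathcal H_k$-valued polynomial of degree at most $m$.*

*Then there is $C_1=C_1(b,d)$ with the following property. If $\Lambda\ge4+2d+b$ and $D\ge C_1F(B/\epsilon)$, where $\epsilon=\sqrt{D\Lambda/T}$, then $(D,\Lambda)$ is admissible and $\gamma_T\le CD\iota$.*

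*Proof.* For condition (ii), take $s=4B/(\eta\epsilon)$, and take $A$ and $z_i$ as in the definition of $P(\epsilon,\eta)$. On a piece with polynomial $p$, we have $\|A\phi-Ap\|\le\eta/4$. So the points $\frac25Ap(z_i)$ from that piece have pairwise distances in $[\eta/5,1]$. By Lemma 5.4,
$$P(\epsilon,\eta)\le M(1800m/\eta^2)^d\le1800^d4^b\eta^{-2d-b}F(B/\epsilon)\le De^{\Lambda/\eta}.$$

For condition (i), take $s=20B/\epsilon$. The coefficients of the polynomials span a space of dimension
$$n_0\le M(m+1)^d\le2^d20^bF(B/\epsilon)\le D/20.$$
Every $v(x,y)$ is within $2/s$ of this space. For a design with at most $n$ entries, all eigenvalues of $B^2\Sigma$ are at most $4nB^2$. By Ky Fan's principle, those after the largest $n_0$ sum to at most $4nB^2/s^2=n\epsilon^2/100$. Therefore
$$d^{\rm eff}_{4T/\Lambda}\le\frac D{20}+\frac D{25}\le\frac D{10},\qquad2\gamma_T\le\frac D{20}\log(1+4TB^2)+\frac{D\Lambda}{100}\le CD\iota.\qquad∎$$

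***Main proof.***

*Linear kernel.* Here $d_n^{\rm eff}\le d$ and $2\gamma_T\le d\log(1+4TB^2)$. Comparing volumes gives $P(\epsilon,\eta)\le(1+4/\eta)^d\le e^{4d/\eta}$. So $D=10d$ and $\Lambda=4d+\lceil\log(1/\delta)\rceil$ are admissible.

For the other two kernels, take $\Lambda=\lceil4+2d+b+\log(1/\delta)\rceil$, with $b$ specified below. Write $k(x,y)=\mathbb E\,e^{\mathrm i\langle\xi,x-y\rangle}$, where $\xi$ has the spectral distribution $\mu$. The map $\phi(x)\mapsto e^{\mathrm i\langle\cdot,x\rangle}$ embeds $\mathcal H_k$ isometrically in $L^2(\mu;\mathbb C)$, viewed as a real Hilbert space. It suffices to construct the polynomials in this larger space, since orthogonal projection onto $\mathcal H_k$ increases neither degree nor error. On a piece containing $x_0$, we use
$$p(x)(\xi)=e^{\mathrm i\langle\xi,x_0\rangle}\sum_{j=0}^m\frac{(\mathrm i\langle\xi,x-x_0\rangle)^j}{j!},\qquad|e^{\mathrm i\langle\xi,x\rangle}-p(x)(\xi)|\le\frac{|\langle\xi,x-x_0\rangle|^{m+1}}{(m+1)!}.$$

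*SE kernel.* Here $\xi\sim N(0,2l^{-2}I)$. Use a single piece, of diameter $h=\operatorname{diam}\mathcal X$. Gaussian moments bound the error by $(2h/l)^{m+1}/\sqrt{(m+1)!}$. This is at most $1/s$ for $m=\lceil C\omega(s)\rceil$, where
$$\omega(s)=\frac{\log(s+e^e)}{\log\log(s+e^e)}.$$
The derivative of $t/\log t$ lies in $[0,1]$ for $t\ge e$. So $\omega$ is nondecreasing, and $\omega(s/\eta)\le\omega(s)+\log(1/\eta)\le\omega(s)/\eta$. Thus Lemma G.1 applies with $F=C\omega^d$ and $b=d$. Since $\epsilon\ge T^{-1/2}$, we may take
$$D=\lceil C\,\omega(B\sqrt T)^d\rceil .$$

*Matérn kernel.* Here $\mu$ has density proportional to $(c+\|\xi\|^2)^{-\nu-d/2}$, so $\mathbb P(\|\xi\|>t)\le Ct^{-2\nu}$. Divide $\mathcal X$ into at most $C(1+h^{-d})$ pieces of diameter at most $h$. Take $m=\lceil\nu\rceil$, and multiply $p(x)(\xi)$ by $\mathbf 1\{\|\xi\|\le1/h\}$. The squared error is at most
$$\mathbb E\min\{1,(h\|\xi\|)^{2m+2}\}\le Ch^{2\nu}\int_0^1t^{2m+1-2\nu}\,dt\le Ch^{2\nu}.$$
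With $h=cs^{-1/\nu}$, Lemma G.1 applies with $F(s)=C(1+s^{d/\nu})$ and $b=d/\nu$. Put $D_0=(B^2T/\Lambda)^{d/(2\nu+d)}$. If $D\ge D_0$, then $(B/\epsilon)^{d/\nu}\le D_0$. So we may take
$$D=\lceil C(1+D_0)\rceil .$$

*The second term of Thm. 5.1.* In all three cases $\phi$ is Hölder continuous. For the stationary kernels this follows from $\|v(x,y)\|^2\le\mathbb E\min\{4,\|\xi\|^2\|x-y\|^2\}$. Hence $\log|\mathcal Z|\le C\log(2BT)$ and $\iota\le C\log(BT/\delta)$.

We also have $\gamma_T\le CD\iota$ and $D\le CB^2T^{1-c}$ for some $c>0$. The ratio of the second term of $\bar R$ to the first is therefore at most
$$CB^2\iota^4\sqrt{D/T}\le CB^3\iota^4T^{-c/2}.$$
This is bounded when $T\ge(2B\log(1/\delta))^{C_k}$ with $C_k$ large. In that range, the choices above give $\sqrt{D\Lambda T}\le C\,\mathsf r(T,\delta)$. Since $e^{-\Lambda}\le\delta$, Thm. 5.1 completes the proof. ∎

## H Proof of Thm. 5.7

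We adapt the two-peak argument of Cai & Scarlett (2021) to duels and to peaks with overlapping supports.

**Lemma H.1.** *Let $M\ge2$ and $\zeta=\frac13\sqrt{M\log(1/(4\delta))/T}$. Suppose that $h_1,\dots,h_M\in\mathcal H_k$ satisfy*
$$\|h_i\|_k\le\frac B{4\zeta},\qquad\max_{\mathcal X}h_i\ge0.99,\qquad\sum_ih_i^2\le1\ \text{ on }\mathcal X.$$
*For every algorithm, some $f$ with $\|f\|_k\le B$ has $\mathbb P(R_T\ge0.045\,\zeta T)\ge\delta$. For every reported point $\hat x$, some such $f$ has $\mathbb P(f(x^\star)-f(\hat x)\ge0.09\,\zeta)\ge\delta$.*

*Proof.* Let $f_1=\zeta h_1$, and let $f_i=\zeta(h_1+3h_i)$ for $i\ge2$. All have norm at most $B$. Let $\mathbb P_i$ be the law of the interaction under $f_i$.

The divergence between Bernoulli laws with means $\sigma(s)$ and $\sigma(s')$ is at most $(s-s')^2/8$, because $\sigma'\le1/4$. Also $\sum_i(h_i(x)-h_i(x'))^2\le4$. The chain rule gives $\sum_{i\ge2}\mathrm{KL}(\mathbb P_1\|\mathbb P_i)\le9\zeta^2T/2$. So some $i\ge2$ has
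$$\mathrm{KL}(\mathbb P_1\|\mathbb P_i)\le9\zeta^2T/M=\log(1/(4\delta)).$$
By the Bretagnolle–Huber inequality (Lattimore & Szepesvári, 2020, Thm. 14.2), every event $E$ satisfies
$$\mathbb P_1(E)+\mathbb P_i(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_1\|\mathbb P_i)}\ge2\delta.$$

A point with $h_1(x)<0.9$ has suboptimality at least $0.09\zeta$ under $f_1$. A point with $h_1(x)\ge0.9$ has $f_i(x)\le(1+3\sqrt{0.19})\zeta<2.31\zeta$, whereas $\max f_i\ge(2.97-\sqrt{1-0.99^2})\zeta>2.82\zeta$. Its suboptimality under $f_i$ is therefore at least $0.5\zeta$.

For the first claim, let $E$ be the event that $h_1(x_t)<0.9$ for at least $T/2$ steps. For the second, let $E=\{h_1(\hat x)<0.9\}$. ∎

***Main proof.*** For both kernels we take $M=m^d$. The assumption on $T$ ensures $m\ge2$ for the choices below. Since $\log(1/(4\delta))\ge\frac13\log(1/\delta)$, these choices give $\zeta T\ge c\,\mathsf r(T,\delta)$. It remains to construct the $h_i$.

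*Matérn kernel.* Fix a smooth function $h$ supported in $(0,1)^d$, with $0\le h\le1$ and $\max h=1$. The functions $h(mx-j)$, $j\in\{0,\dots,m-1\}^d$, have disjoint supports in $\mathcal X$. The RKHS norm is given by
$$\|g\|_k^2=C\int|\mathcal Fg(\xi)|^2(c+\|\xi\|^2)^{\nu+d/2}\,d\xi,$$
where $\mathcal F$ is the Fourier transform (Wendland, 2004, Thm. 10.12). By scaling, each function has norm at most $Cm^\nu$. The requirement $4\zeta Cm^\nu\le B$ holds for
$$m=\big\lfloor c\,(B^2T/\log(1/\delta))^{1/(2\nu+d)}\big\rfloor$$
with $c$ small.

*SE kernel.* Fejér (1932) proved that the Lagrange polynomials $\lambda_1,\dots,\lambda_m$ at the $m$ Gauss–Lobatto nodes of an interval satisfy $\sum_j\lambda_j^2\le1$ on that interval. We use the interval $[0,1]$. By the Weierstrass theorem, fix a polynomial $p_0$ with $0.99\le p_0(x)e^{-\|x\|^2/l^2}\le1$ on $\mathcal X$. For $j\in\{1,\dots,m\}^d$, put
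$$h_j(x)=e^{-\|x\|^2/l^2}\,p_0(x)\prod_{i=1}^d\lambda_{j_i}(x^{(i)}),$$
where $x^{(i)}$ is the $i$-th coordinate. Then $\sum_jh_j^2\le1$ on $\mathcal X$, and $h_j\ge0.99$ at its own node.

To bound the norms, expand the kernel as $k(x,y)=\sum_\alpha e_\alpha(x)e_\alpha(y)$, where
$$e_\alpha(x)=\sqrt{(2/l^2)^{|\alpha|}/\alpha!}\;x^\alpha e^{-\|x\|^2/l^2}.$$
This expansion shows that $\|e_\alpha\|_k\le1$. Each $\lambda_j$ has degree less than $m$ and is bounded by $1$ on $[0,1]$. Its shifted Chebyshev coefficients are thus at most $2$ in absolute value, so the absolute values of its monomial coefficients sum to at most $C^m$. The polynomial factor of $h_j$ has degree at most $Cm$. Hence $\|h_j\|_k\le m^{Cm}$.

For $m=\lfloor c\log T/\log\log T\rfloor$ with $c$ small, this norm is at most $T^{1/4}$. Finally, $4\zeta T^{1/4}\le1\le B$ when $T\ge(2B\log(1/\delta))^{C_k}$ with $C_k$ large. Lemma H.1 now applies. ∎
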